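# NABLA FRACTIONAL ADAPTIVE GAINS UNDER MULTIPLICATIVE NOISE: BURSTING FOR ORDERS IN [1/2, 1) AND A SHARP THRESHOLD ON COOPERATIVE DIGRAPHS

Claude

*Autonomous unpublished manuscript*

Fractional adaptive gains have been proposed to free distributed algorithms from global network information. This paper studies whether they drive the error to zero under bounded, independent, identically distributed multiplicative noise. For every order $1/2\le\alpha<1$, the error almost surely does not converge, however weak the noise. This holds for every adaptive law whose input is at most quadratic in the error, provided that the noise is nondegenerate, the initial error is nonzero, the initial gains are unstable in the mean, and the gains stay in a compact set on which the implicit step is well posed. The value $1/2$ is sharp. On strongly connected cooperative networks with one gain per node and nonnegative initial errors, every order $\alpha<1/2$ gives almost sure convergence at a polynomial rate when the noise is weak enough.

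*Keywords:* distributed optimization, nabla fractional calculus, adaptive gains, directed spanning trees, multiplicative noise, bursting

*Classification:* 26A33, 39A50, 93A16, 93C40

## 1. INTRODUCTION

A distributed algorithm on a directed graph may be unstable unless its coupling is strong enough, and the required strength depends on the whole network [7]. Adaptive gains address this by growing in response to local errors [15, 18]. In the directed spanning tree (DST) framework, only the gains on a tree are adapted [20, 21]. At integer order, a Lyapunov inequality that dissipates the squared error makes this error summable over time. The conclusion survives every parameter fluctuation that preserves the inequality.

Nabla fractional calculus has recently been brought into distributed optimization [10]. Peng, Wei, Zhou and Yue [16] combine it with the DST framework, giving both the states and the gains an order $\alpha\in(0,1)$. They state that the errors vanish and the gains settle, and they list the effect of noise as a topic for future work. The underlying question is older in fractional adaptive control. A fractional Lyapunov inequality gives boundedness and decay of the time average of the squared error [1]. However, Barbalat's lemma has no direct fractional counterpart [6], and pointwise convergence has been obtained under additional conditions [5].

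The difficulty is that a fractional sum forgets. If the error decays quickly, the gains return to their initial values. When these values are insufficient, convergence requires an error that vanishes slowly enough to sustain the gains. This paper shows that the order decides whether such a balance can survive noise. The contributions are as follows.

i) For $1/2\le\alpha<1$, errors of a fixed size recur forever, almost surely (Theorem 3.1). The theorem needs nondegenerate noise, an adaptation signal at most quadratic in the error, a nonzero initial error, initial gains that are unstable in the mean, and gains confined to a compact set where the step is well posed. It needs no symmetry, positivity or linearity. It applies to noisy versions of the DST law and of the algorithms in [16].

ii) For $0<\alpha<1/2$, the error converges almost surely at a polynomial rate on strongly connected cooperative networks with one gain per node, nonnegative initial errors and weak noise (Theorem 3.2).

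iii) Consequently, when such a network needs adaptation, it tolerates weak nondegenerate noise exactly for $\alpha\in(0,1/2)\cup\{1\}$ (Corollary 3.3). The same Lyapunov inequality holds at every order, so it cannot detect this threshold.

Several ideas come from other areas. With a frozen gain, the scalar positive version of the recursion studied here is the recursion for the partition function of a disordered pinning model [8]. There the exponent $1/2$ separates irrelevant from relevant disorder, which is known as the Harris criterion [2, 4, 9, 14]. Lemma 2.6 adapts the second moment method of that theory. The link between growing moments and rare large excursions goes back to Kesten [12] and is related to on–off intermittency [17]. Other forms of bursting in integer order adaptive control are described in [3, 11]. To the author's knowledge, the threshold has not been identified for adaptive systems, where the gains depend on the whole history of the noise.

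Section 2 collects the tools and states the problem. Section 3 proves the two theorems. Section 4 treats examples, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Notation

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\mathbf 1$ is the vector of ones. Powers of vectors and the relation $\le$ are taken entrywise, while $\preceq$ is the semidefinite order. The letters $c,C$ denote positive constants that may change between lines.

The $\sigma$-field generated by the noise up to time $k$ is $\mathcal F_k$. A sequence $v$ is predictable if $v(k)$ is $\mathcal F_{k-1}$-measurable. Write
$$|v|_r=\Big(\sum_{k\ge1}|v(k)|^r\Big)^{1/r},\qquad \|v\|_r=(\mathbb E|v|_r^r)^{1/r}.$$

### 2.2. Graph theory

A square matrix is irreducible if the digraph of its nonzero off-diagonal entries is strongly connected. Every $1\times1$ matrix counts as irreducible. A matrix is cooperative if its off-diagonal entries are nonnegative.

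Suppose that $B$ is cooperative and irreducible, with spectral abscissa below one. Then $M=I-B$ is a nonsingular M-matrix. Its inverse has positive entries, and $DM+M^\top D\succ0$ for some positive diagonal $D$.

In a DST, $e^-$ denotes the edge that precedes the edge $e$ on the path from the root, if there is one.

### 2.3. Nabla fractional calculus

For $0<\alpha<1$, define
$$\sum_{n\ge0}h_n\zeta^n=(1-\zeta)^{-\alpha},\qquad P(\zeta)=\sum_{n\ge1}p_n\zeta^n=1-(1-\zeta)^\alpha,\qquad q_n=\sum_{j>n}p_j .$$
These sequences are positive and decreasing, with $h_0=q_0=1$ and
$$h_n\asymp n^{\alpha-1},\qquad p_n\asymp n^{-1-\alpha},\qquad q_n\asymp n^{-\alpha}.$$
For $n\ge1$ one has $h_n=\sum_{m\ge1}p^{*m}_n$, where $p^{*m}$ is the $m$-fold convolution. The threshold comes from the fact that
$$\sum_n h_n^2<\infty\iff\alpha<1/2. \tag{1}$$

Let $\nabla^\alpha$ be the Caputo nabla difference with initial time $0$, as in [16, 19]. Extend sequences by $u(k)=u(0)$ for $k<0$. Summation by parts gives
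$$\nabla^\alpha u(k)=u(k)-\sum_{j\ge1}p_ju(k-j),\qquad k\ge1. \tag{2}$$
The equation $\nabla^\alpha u=f$ is equivalent to
$$u(k)=u(0)+\sum_{j=1}^kh_{k-j}f(j). \tag{3}$$
Convexity and (2) give the known inequality $\nabla^\alpha|u|^2\le2u^\top\nabla^\alpha u$ [19]. This inequality, (2) and (3) also hold for $\alpha=1$, with $h_n=1$ and $P(\zeta)=\zeta$.

### 2.4. Technical lemmas

**Lemma 2.1.** (cf. [1]) Let $0<\alpha\le1$, $V\ge0$ and $\nabla^\alpha V\le-\mu|z|^2$ with $\mu>0$. Then $V(k)\le V(0)$, and the sum of $|z(j)|^2$ over any $J$ consecutive positive times is at most $CJ^{1-\alpha}$. In particular, $z(k)\to0$ if $\alpha=1$.

*Proof.* By (3), $V(k)+\mu\sum_{j=1}^kh_{k-j}|z(j)|^2\le V(0)$. Keep the last $J$ terms and use $h_{k-j}\ge h_{J-1}$. □

**Lemma 2.2.** Let $0<\alpha<1$ and $T\ge1$. Define $\pi_T(j)=\sum_{i=1}^Th_{T-i}p_{i+j}$ for $j\ge0$.

1. If $\nabla^\alpha u=0$ at the times $k+1,\dots,k+T$, then $u(k+T)=\sum_j\pi_T(j)u(k-j)$. In particular, $\pi_T$ is a probability distribution.
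2. Let $0<\theta<1$ and $0\le a_j\le1$. If $\sum_{j<J}a_j\le DJ^{1-\theta}$ for $1\le J\le k$, then
$$\sum_j\pi_T(j)a_j\le C\big[Dh_T^\theta+(T/k)^\alpha\big].$$

*Proof.* By (2), $u(k+i)=\sum_{0<l<i}p_{i-l}u(k+l)+f_i$, where $f_i=\sum_{j\ge0}p_{i+j}u(k-j)$. Hence $u(k+T)=\sum_{i=1}^Th_{T-i}f_i$. This proves statement 1, whose last assertion is the case $u\equiv1$.

The indices $j\ge k$ have total weight at most $q_k\sum_{i<T}h_i\le C(T/k)^\alpha$. Moreover, $\pi_T$ is decreasing and $\pi_T(0)=h_T$, so
$$\pi_T(j)\le\min\{h_T,1/(j+1)\}.$$
Put $J_0=\lceil1/h_T\rceil$. Among the indices $j<k$, those below $J_0$ contribute at most $CDh_T^\theta$. Those in $[2^lJ_0,2^{l+1}J_0)$ contribute at most $CD(2^lJ_0)^{-\theta}$. Summing over $l$ proves statement 2. □

Next, let $W_1,W_2,\dots$ be independent copies of a bounded random real matrix $W$. Put $\bar W=\mathbb EW$, $\Delta=W-\bar W$ and $\Delta_j=W_j-\bar W$. Define the response matrices
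$$Y_n=p_nI+\sum_{0<j<n}p_{n-j}W_jY_j,\qquad G_n=\mathbb EY_n,\qquad n\ge1 .$$
Separating the mean gives
$$\hat G(\zeta):=\sum_nG_n\zeta^n=P(\zeta)\big(I-P(\zeta)\bar W\big)^{-1},\qquad Y_n=G_n+\sum_{0<j<n}G_{n-j}\Delta_jY_j. \tag{4}$$
For fixed $n$, the terms of the last sum are martingale differences.

**Definition 2.3.** The matrix $W$ is

- *nondegenerate* if, for all nonzero $u,v$, the variable $u^\top Wv$ is not almost surely constant and the support of $Wv$ contains a segment of positive length;
- *$r$-explosive* if $\sup_n\mathbb E|Y_n|^r=\infty$;
- *$r$-stable* if there is $C$ such that, for every predictable $f$, the solution of $v(k)=\sum_{0<j<k}p_{k-j}W_jv(j)+f(k)$ satisfies $\|v\|_r\le C\|f\|_r$.

**Lemma 2.4.** Let $\Omega$ have compact support $\mathcal S$, and let $I-B-\Omega$ be invertible for all $\Omega\in\mathcal S$. Suppose that $\mathcal S$ contains $\Omega^0+D$ for all small diagonal $D$, where $B+\Omega^0$ is irreducible. Then $W=(I-B-\Omega)^{-1}$ is nondegenerate.

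Moreover, for every nondegenerate $W$ and $r\ge1$, there is $c_r>0$ such that
$$\mathbb E|a+YWv|^r\ge c_r|Y|^r|v|^r \tag{5}$$
for all deterministic vectors $a,v$ and square matrices $Y$.

*Proof.* Let $E$ be the off-diagonal part of $B+\Omega^0$. Suppose that $u^\top Wv$ is constant. Then the rational function $u^\top(D-E)^{-1}v$ of $D=\operatorname{diag}(d_i)$ is constant on an open set. It tends to zero as all $d_i\to\infty$, so it vanishes identically. For large $d_i$ it equals
$$\sum_{n\ge0}u^\top D^{-1}(ED^{-1})^nv .$$

Take a shortest path $i_0,\dots,i_n$ from the support of $v$ to the support of $u$, where $j\to i$ means $E_{ij}\ne0$. Every walk contributing to the monomial $\prod_ld_{i_l}^{-1}$ is also a shortest path. It therefore visits these vertices in order of their distance from the support of $v$. Thus exactly one walk contributes, and the coefficient is nonzero, a contradiction.

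Let $W^0$ correspond to $\Omega^0$, and choose $i$ with $(W^0v)_i\ne0$. Adding $t$ to the $i$th diagonal entry of $\Omega^0$ changes $W^0v$ by $t(W^0v)_i/(1-tW^0_{ii})$ times the $i$th column of $W^0$. This traces a segment.

Finally, let $W'$ be an independent copy of $W$. The left side of (5) is at least $2^{-r}\mathbb E|Y(W-W')v|^r$. This expression is continuous and positive on $|Y|=|v|=1$, and homogeneity gives (5). □

The next lemma is the key to nonconvergence. It shows that no frozen system is neutral when $\alpha\ge1/2$.

**Lemma 2.5.** Let $1/2\le\alpha<1$ and let $W$ be nondegenerate. Then $W$ is $r$-explosive for every $r>2$, or it is $r$-stable for every $r>2$ sufficiently close to $2$.

*Proof.* Write $|v|_X^2=v^\top Xv$. By (5),
$$\mathbb E[\Delta^\top S\Delta]\succeq c\operatorname{tr}(S)I\qquad\text{for all }S\succeq0. \tag{6}$$
If $\sum|G_n|^2<\infty$, define
$$\mathcal T(X)=\mathbb E\Big[\Delta^\top\Big(\sum_nG_n^\top XG_n\Big)\Delta\Big].$$
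Since $G_1=\alpha I$, this map sends nonzero positive semidefinite matrices to positive definite ones. Brouwer's theorem, applied to $\mathcal T(X)/\operatorname{tr}\mathcal T(X)$, gives $X\succ0$ and $\kappa>0$ with $\mathcal T(X)=\kappa X$. If $\sum|G_n|^2=\infty$, put $X=I$ and $\kappa=\infty$.

*Case $\kappa>1$.* Using (6) when $\kappa=\infty$, choose $J$, $\theta<1$ and $\kappa'>1$ such that
$$\mathbb E\Big[\Delta^\top\Big(\sum_{n\le J}\theta^nG_n^\top XG_n\Big)\Delta\Big]\succeq\kappa'X .$$
For $v\ne0$, put $Z=\sum_n\theta^n\mathbb E|Y_nv|_X^2>0$. Orthogonality in (4) gives $Z\ge\kappa'Z$, so $Z=\infty$. Hence $W$ is $r$-explosive for every $r\ge2$.

In the remaining cases $\hat G$ belongs to the Hardy space $H^2$. So does $P/(1-\mu P)$ for each eigenvalue $\mu$ of $\bar W$. It follows that $1-\mu P$ has no zero in the closed unit disc. Indeed, a zero other than $\zeta=1$ would produce a pole. A zero at $\zeta=1$ would force $\mu=1$ and give the coefficients $h_n$, which are not square summable by (1).

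Wiener's lemma now gives the first bound below. The second follows by integrating $|\hat G'|^2\le C|P'|^2$ over the disc:
$$\sum_n|G_n|<\infty,\qquad \sum_nn|G_n|^2\le C\sum_nnp_n^2<\infty. \tag{7}$$

*Case $\kappa<1$.* The equation in Definition 2.3 is equivalent to
$$v=f+G*(\bar Wf)+G*(\Delta v).$$
Equip vectors with $|\cdot|_X$. On predictable sequences, the operator $v\mapsto G*(\Delta v)$ has $L^2$ norm $\sqrt\kappa$, by orthogonality. It is bounded on $L^\infty$ by (7). After complexification, the Riesz–Thorin theorem shows that its $L^r$ norm is below one for $r>2$ close to $2$. Thus $W$ is $r$-stable for these $r$.

*Case $\kappa=1$.* Fix $v\ne0$ and define
$$u_n=Y_nv,\qquad M_k=\sum_{n>k}\big|\mathbb E[u_n\mid\mathcal F_k]\big|_X^2,\qquad S=\sum_nG_n^\top XG_n\succ0 .$$
By (4),
$$M_k-M_{k-1}=|\Delta_ku_k|_S^2+2w_k^\top\Delta_ku_k-|u_k|_X^2,$$
where $w_k=\sum_{n>k}G_{n-k}^\top X\,\mathbb E[u_n\mid\mathcal F_{k-1}]$. Both $u_k$ and $w_k$ are predictable, and $|u_k|^2+|w_k|^2\le CM_{k-1}$. Since $\mathcal T(X)=X$, the sequence $M_k$ is a nonnegative martingale. It therefore converges almost surely.

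A strictly convex quadratic function cannot vanish on a segment. Hence the continuous function
$$\psi(u,w)=\mathbb E\min\Big\{1,\big||\Delta u|_S^2+2w^\top\Delta u-|u|_X^2\big|\Big\}$$
is positive whenever $u\ne0$. The pairs $(u_k,w_k)$ are bounded in $L^2$, and $\mathbb E\psi(u_k,w_k)\to0$. Therefore $u_k\to0$ in probability.

If $W$ were not $r$-explosive for some $r>2$, uniform integrability would give $\mathbb E|u_k|^2\to0$. The sequence $t_l=\sum_{n>l}|G_n|^2$ is summable by (7). Orthogonality in (4) would then yield
$$0<M_0=\mathbb EM_k\le Ct_k+C\sum_{j=1}^kt_{k-j}\mathbb E|u_j|^2\longrightarrow0,$$
a contradiction. □

Iterating its definition expresses $Y_n$ as a sum over paths $0=j_0<j_1<\dots<j_m=n$. Such a path contributes
$$\Big(\prod_{l=1}^mp_{j_l-j_{l-1}}\Big)W_{j_{m-1}}\cdots W_{j_1}.$$

**Lemma 2.6.** Let $0<\alpha<1/2$ and $r\ge2$. Suppose that the entries of $W$ lie in a fixed compact interval of $(0,\infty)$ and that $\bar W$ has Perron root one. If $|\Delta|\le\sigma$ and $\sigma$ is small enough, then

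1. $(\mathbb E|Y_n|^r)^{1/r}\le Ch_n$ for all $n$;
2. for all large $L$, the contribution $X_L$ to $\mathbf 1^\top Y_L\mathbf 1$ of the paths with at least $L^{\alpha/2}$ matrix factors satisfies $\mathbb P(X_L\ge ch_L)\ge c$.

All constants and thresholds depend only on $\alpha$, $r$, the dimension and the interval.

*Proof.* Conjugation by the diagonal matrix of the Perron vector turns $\bar W$ into a stochastic matrix with entries bounded below. Hence the entries of all powers $\bar W^m$, $m\ge1$, lie between two positive constants. In particular,
$$|G_n|=\Big|\sum_mp_n^{*m}\bar W^{m-1}\Big|\le C_1h_n .$$

Put $a_n=(\mathbb E|Y_n|^r)^{1/r}$. The Burkholder and Minkowski inequalities, applied to (4), give
$$a_n\le C_1h_n+C\sigma\Big(\sum_{0<j<n}h_{n-j}^2a_j^2\Big)^{1/2}.$$
By (1),
$$\sum_{0<j<n}h_{n-j}^2h_j^2\le2h_{\lceil n/2\rceil}^2\sum_jh_j^2\le Ch_n^2 .$$
For small $\sigma$, induction gives $a_n\le2C_1h_n$.

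A path of length $L$ with $m$ steps has a step of length at least $L/m$. Thus $p_L^{*m}\le mp_{\lceil L/m\rceil}$, and
$$\sum_{m\le L^{\alpha/2}+1}p_L^{*m}\le CL^{\alpha(3+\alpha)/2-1-\alpha}=o(h_L).$$
It follows that $\mathbb EX_L\ge ch_L$. Statement 1 gives $\mathbb EX_L^2\le Ch_L^2$, and the Paley–Zygmund inequality proves statement 2. □

### 2.5. Problem setup

The general adaptive system has an error $z\in\mathbb R^d$ and gains $b\in\mathbb R^m$:
$$\nabla^\alpha z(k)=\big[A(z(k),b(k))+\Omega_k\big]z(k),\qquad \nabla^\alpha b(k)=g(z(k)). \tag{8}$$
As in [16], the right sides are evaluated at the current time. A solution is any adapted sequence that satisfies (8) and has deterministic initial values.

**Assumption 1.** The function $A$ is continuous, and $|g(z)|\le\gamma|z|^2$. The matrices $\Omega_k$ are independent and identically distributed, with compact support $\mathcal S$.

A gain vector $b$ is called *admissible* if $B=A(0,b)$ satisfies the hypotheses of Lemma 2.4. This requires a well-posed step, meaning that $I-A(0,b)-\Omega$ is invertible on $\mathcal S$. The remaining requirement holds in either of the following situations:

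- $\mathcal S$ has nonempty interior in the space of all matrices;
- the noise is diagonal, $\mathcal S$ has nonempty interior among diagonal matrices, and $A(0,b)$ is irreducible.

Write
$$W_k(b)=(I-A(0,b)-\Omega_k)^{-1},\qquad \bar W(b)=\mathbb EW_k(b),\qquad \mathcal U_\alpha=\{(1-\zeta)^\alpha:0<|\zeta|<1\}.$$

**Assumption 2.** The initial gain $b(0)$ is admissible and unstable in the mean: $\bar W(b(0))$ has an eigenvalue $1/(1-\lambda)$ with $\lambda\in\mathcal U_\alpha$.

The set $\mathcal U_\alpha$ is the usual open instability region of nabla systems, without the point $1$. Suppose that $A(0,b(0))$ has an eigenvalue in $\mathcal U_\alpha$ and none equal to $1$. Then instability in the mean holds for all sufficiently weak noise. Thus Assumption 2 expresses that adaptation is needed.

The second system is a special case of (8):
$$\nabla^\alpha z=(A_0+\Omega_k-\operatorname{diag}b)z,\qquad \nabla^\alpha b_i=\gamma z_i^2,\qquad\gamma>0. \tag{9}$$
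For $A_0=\operatorname{diag}(a_i)-\mathcal L$, it describes followers coupled through a digraph with Laplacian $\mathcal L$. Each follower has an adaptive link to a leader at the origin. The gain law is the DST law [16, (22b)] for a star rooted at the leader.

**Assumption 3.** The matrix $A_0$ is cooperative and irreducible. The spectral abscissa $s_0$ of $A_0-\operatorname{diag}b(0)$ is below $1$. Moreover, $z(0)\ge0$ and $z(0)\ne0$. The $\Omega_k$ are independent, identically distributed diagonal matrices with entries in $[-\sigma,\sigma]$.

For both systems, define the predictable memory term
$$y(k)=q_{k-1}z(0)+\sum_{0<j<k}p_{k-j}z(j). \tag{10}$$
By (2), the error equation reads
$$[I-A(z(k),b(k))-\Omega_k]z(k)=y(k).$$

## 3. MAIN RESULTS

### 3.1. Nonconvergence for orders in $[1/2,1)$

**Theorem 3.1.** Let $1/2\le\alpha<1$, and suppose that Assumptions 1 and 2 hold. For every compact set $K$ of admissible gains, there is $\eta_0>0$ such that every solution of (8) with $z(0)\ne0$ satisfies
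$$\mathbb P\Big(b(k)\in K\text{ for all large }k,\ \text{ and }\ \limsup_{k\to\infty}|z(k)|<\eta_0\Big)=0 .$$

*Proof.* The proof shows that a small error must be summable to a power slightly above two. The gains then return to $b(0)$, where the error cannot remain small.

*Step 1. Localization.* Fix $\eta\in(0,1)$ and an integer $k_0\ge1$. Let $\tau$ be the first time $k\ge1$ at which the applicable condition below fails:
$$|z(k)|\le k_0\qquad(k<k_0),$$
$$|z(k)|\le\eta,\qquad |b(k)-b(k-1)|\le\eta,\qquad b(k)\in K\qquad(k\ge k_0).$$
For a finite horizon $t$ and an exponent $r\ge1$, set
$$u(k)=y(k)1_{\{k\le\tau,\,k\le t\}},\qquad \tilde z(k)=z(k)1_{\{k<\tau,\,k\le t\}},\qquad \Sigma=\|u\|_r^r .$$
The sequence $u$ is predictable and bounded. In this proof, $C$ is independent of $\eta$, $k_0$, $z(0)$ and $t$. The constant $C'$ is only required to be independent of $t$.

For small $\eta$, compactness of $K\times\mathcal S$ shows that $|z(k)|$ and $|y(k)|$ are comparable whenever $k_0\le k<\tau$. Consequently,
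$$\|\tilde z\|_{r'}^{r'}\le C'+C\eta^{r'-r}\Sigma\qquad\text{for }r'>r. \tag{11}$$

Fix an admissible $b^*$ and write $W_j=W_j(b^*)$. Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to one on the ball of radius $\varrho/2$ about $b^*$ and to zero outside the ball of radius $\varrho$. Put $\chi_k=\chi(b(k-1))$.

If $\eta\le\varrho$, $k_0\le j<\tau$ and $|b(j)-b^*|\le2\varrho$, continuity gives
$$|z(j)-W_jy(j)|\le\epsilon(\varrho)|y(j)|, \tag{12}$$
where $\epsilon(\varrho)\to0$ as $\varrho\to0$. The radius $\varrho$ will always be chosen before $\eta$.

*Step 2. Explosive gains.* Suppose that $W(b^*)$ is $r$-explosive. The claim is that, for a suitable $\varrho$ and all small $\eta$,
$$\Sigma_\chi:=\mathbb E\sum_k\chi_k|u(k)|^r\le C'+C\eta\Sigma. \tag{13}$$

Choose $L$ with $c_r\mathbb E|Y_L|^r\ge2^r+2$. For $k_0\le k\le t-L$, keep the history before time $k$ and continue it by the frozen rule $z(j)=W_jy(j)$. Let $y_k^*$ be the resulting memory term at time $k+L$. Then
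$$y_k^*=a+Y'W_ky(k),$$
where $a$ does not depend on $\Omega_k$, and $Y'$ is a copy of $Y_L$ built from $\Omega_{k+1},\dots,\Omega_{k+L-1}$. By (5),
$$\mathbb E\big[|y_k^*|^r\mid\mathcal F_{k-1}\big]\ge(2^r+2)|y(k)|^r. \tag{14}$$

Assume $L\eta\le\varrho$. On $\{\chi_k>0,\ k+L\le\tau\}$, estimate (12) applies for $k\le j<k+L$. Hence
$$|y_k^*-y(k+L)|\le C_L\,\epsilon(\varrho)\sum_{l=0}^{L-1}|y(k+l)| .$$
For small $\varrho$, this implies
$$|y_k^*|^r\le2^r|u(k+L)|^r+\frac1L\sum_{l=0}^{L-1}|u(k+l)|^r .$$
On the same event, $\chi_k\le\chi_{k+l}+C\eta$ for $0\le l\le L$.

On $\{k\le\tau<k+L\}$ one has $|y_k^*|\le C'$, and this event occurs for at most $L$ values of $k$. Multiply (14) by $\chi_k1_{\{k\le\tau\}}$, take expectations and sum over $k$. The omitted initial and final times contribute at most $C'$, so
$$(2^r+2)\Sigma_\chi\le(2^r+1)(\Sigma_\chi+C\eta\Sigma)+C'.$$
This proves (13).

*Step 3. Stable gains.* Now take
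$$\delta=(1-\alpha)/2,\qquad r=2(1+\delta).$$
Suppose that $W(b^*)$ is $s$-stable for some $s\in(2,r)$. Put $r'=s(1+\delta)>r$ and $v(k)=\chi_ku(k)$. For $k\le\min\{\tau,t\}$, equation (10) gives
$$v(k)=\sum_{0<j<k}p_{k-j}W_jv(j)+f_1(k)+f_2(k)+f_3(k),$$
where
$$f_1(k)=\chi_kq_{k-1}z(0),\qquad f_2(k)=\sum_{0<j<k}p_{k-j}\chi_j\big(z(j)-W_jy(j)\big),$$
$$f_3(k)=\sum_{0<j<k}p_{k-j}(\chi_k-\chi_j)z(j).$$
Set these inputs to zero after time $\min\{\tau,t\}$. They are predictable, and $v$ is a truncation of the solution that they generate. Stability therefore gives
$$\|v\|_s\le C_*\big(\|f_1\|_s+\|f_2\|_s+\|f_3\|_s\big),$$
with $C_*$ independent of $\varrho$.

Since $s\alpha>1$, one has $\|f_1\|_s\le C'$. By (12), $\|f_2\|_s\le\epsilon(\varrho)\|v\|_s+C'$. Choose $\varrho$ so that $C_*\epsilon(\varrho)\le1/2$.

To estimate $f_3$, put $\beta(j)=|b(j)-b(j-1)|1_{\{j<\tau,\,j\le t\}}$. With $h_{-1}=0$, equation (3) gives
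$$b(j)-b(j-1)=\sum_{i=1}^j(h_{j-i}-h_{j-i-1})g(z(i)),\qquad\sum_{n\ge0}|h_n-h_{n-1}|=2. \tag{15}$$
Young's inequality yields $|\beta|_{r'/2}\le2\gamma|\tilde z|_{r'}^2$. Since $\chi$ is bounded and Lipschitz,
$$|\chi_k-\chi_{k-n}|\le C\Big(\sum_{l=1}^n\beta(k-l)\Big)^{\delta/2},\qquad n<k\le\min\{\tau,t\}.$$
Apply the Minkowski and Hölder inequalities, with $1/s=1/r'+\delta/r'$. On every sample path,
$$|f_3|_s\le C\sum_np_nn^{\delta/2}\,|\tilde z|_{r'}\,|\beta|_{r'/2}^{\delta/2}\le C|\tilde z|_{r'}^{1+\delta}.$$
The series converges because $\delta/2<\alpha$. Thus the motion of the gains produces a term of higher order in the error.

Together with (11), these bounds give $\|v\|_s^s\le C'+C\eta^{r'-r}\Sigma$. Since $r>s$ and $|u(k)|\le C$ for $k_0\le k<\tau$, it follows that
$$\mathbb E\sum_k1_{\{\chi_k=1\}}|u(k)|^r\le C'+C\eta^{r'-r}\Sigma. \tag{16}$$

*Step 4. The gains return to their initial values.* By Lemmas 2.4 and 2.5, Step 2 or Step 3 applies at every $b^*\in K$, with $r=2(1+\delta)$. Cover $K$ by finitely many of the corresponding balls of radius $\varrho/2$, and add the estimates (13) and (16). For small enough $\eta$, the result is
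$$\Sigma\le C'+\Sigma/2 .$$

Let $t\to\infty$. Almost surely on $\{\tau=\infty\}$, one has $z\in\ell^r$ and hence $g(z)\in\ell^{1+\delta}$. The kernel $h$ belongs to the dual space $\ell^{(1+\delta)/\delta}$. Both exponents are finite, so their convolution tends to zero. By (3),
$$z(k)\to0,\qquad b(k)\to b(0). \tag{17}$$

Choose $\eta_0\le\eta$ with $2\gamma\eta_0^2\le\eta$. By (15), every path in the event of the theorem has $\tau=\infty$ for some $k_0$. Thus (17) holds almost surely on that event.

*Step 5. The event (17) has probability zero.* By Assumption 2, the function $\hat G$ associated with $b(0)$ has a pole inside the unit disc. Hence $G_n$ is unbounded, and $W(b(0))$ is $1$-explosive.

Repeat Steps 1 and 2 with $r=1$ and $b^*=b(0)$, replacing $K$ by the closed ball on which $\chi=1$. These steps use only invertibility on $K$, which holds for small $\varrho$. For small $\eta$, estimate (13) again gives $\Sigma\le C'$.

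Taking the union over $k_0$, both $\sum|y(k)|$ and $\sum|z(k)|$ are almost surely finite on (17). Equation (10) then implies $\sum_kq_{k-1}|z(0)|<\infty$. This is impossible because $\alpha<1$ and $z(0)\ne0$. □

**Remark 1.** The gains may have their own order $\alpha'\in(0,1)$. The proof is unchanged after taking $\delta=(1-\alpha')/2$ and using the kernel of order $\alpha'$ in (15) and Step 4.

### 3.2. Convergence for orders below $1/2$

**Theorem 3.2.** Let $0<\alpha<1/2$, and suppose that Assumption 3 holds. There is $\sigma_0>0$, depending on $\alpha$, $A_0$, $\gamma$ and the initial values, with the following property. For $\sigma\le\sigma_0$, system (9) has a unique solution, its gains are bounded, and almost surely
$$|z(k)|=O(k^{-\nu}),\qquad \nu=\frac{\alpha^3(1-\alpha)^2}{320}.$$
Moreover, the Perron root of $\bar W(b(k))$ almost surely has upper limit at most one.

*Proof.* *Step 1. Basic bounds.* Take $\sigma\le(1-s_0)/2$. By (3), $b(k)\ge b(0)$. Each implicit step has the form $Mz+\gamma z^3=y(k)$, where $M$ is a nonsingular M-matrix. After multiplication by a positive diagonal matrix, the left side is continuous and strongly monotone. Hence the step has a unique solution, and
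$$z(k)=W_k(b(k))y(k)\ge0 .$$

For a large constant $\bar b$, the function $V=|z|^2+|b-\bar b\mathbf 1|^2/\gamma$ satisfies
$$\nabla^\alpha V\le2z^\top(A_0+\Omega_k-\bar bI)z\le-|z|^2. \tag{18}$$
Lemma 2.1 bounds $z$, $y$ and $b$ by deterministic constants. Together with the Cauchy–Schwarz inequality, it also gives
$$\sum|z(j)|^2\le CJ^{1-\alpha},\qquad\sum|z(j)|\le CJ^{1-\alpha/2} \tag{19}$$
over any $J$ consecutive positive times.

Choose a compact box $K$ with lower corner $b(0)$ that contains every possible $b(k)+\mathbf 1$. On $K$, the entries of $W_k(b)$ lie between two positive constants. They are decreasing and Lipschitz in $b$, and $|W_k(b)-\bar W(b)|\le C\sigma$. These constants do not depend on the noise law. In particular, (10) gives
$$z(k)\ge ck^{-\alpha}\mathbf 1,\qquad k\ge1. \tag{20}$$

Let $\Lambda(b)$ be the logarithm of the Perron root of $\bar W(b)$. It is decreasing and Lipschitz on $K$. It is also convex, by Kingman's argument [13]. Indeed, the Neumann series expresses each entry of $W_k(b)$ as a nonnegative combination of products of the log-convex functions
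$$\big(1+b_i-(A_0+\Omega_k)_{ii}\big)^{-1}.$$
Sums, products and expectations preserve log-convexity, and $\Lambda(b)=\lim_nn^{-1}\log(\mathbf 1^\top\bar W(b)^n\mathbf 1)$.

Put $r=2/\nu$. Choose $\sigma_0$ so that Lemma 2.6 applies to $e^{-\Lambda(b)}W_k(b)$ for every $b\in K$. For a large integer $t$, define
$$\theta=\alpha(1-\alpha),\qquad L=\lfloor t^{\theta/20}\rfloor,\qquad\epsilon=L^{-\alpha/4},\qquad T=\lfloor\sqrt t\rfloor,\qquad n=\lfloor1/\epsilon\rfloor .$$

*Step 2. Unstable gains are rare.* Call a time $j\in[1,t]$ *bad* if $\Lambda(b(j))\ge2\epsilon$. For such a time, put $\phi=b(j)+c_1\epsilon\mathbf 1$, where $c_1>0$ is small enough that $\Lambda(\phi)\ge\epsilon$. Suppose that
$$\gamma\sum_{j<i\le j+L^2}|z(i)|^2\le c_1\epsilon. \tag{21}$$
Since $h$ is decreasing and $h_0=1$, one then has $b(i)\le\phi$ for $j\le i\le j+L^2$.

Let $Y^{(i)}_L(\phi)$ be the response matrix built from $W_{i+1}(\phi),\dots,W_{i+L-1}(\phi)$. Positivity gives
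$$y(i+L)\ge Y_L^{(i)}(\phi)z(i),\qquad i=j,\ j+L,\dots,\ j+(L-1)L .$$
Conditionally on $\mathcal F_j$, these $L$ matrices are independent. By Lemma 2.6, each of them satisfies
$$\mathbf 1^\top Y_L^{(i)}(\phi)\mathbf 1\ge ch_L\exp(\epsilon L^{\alpha/2})$$
with probability at least $c$.

If (21) holds, one such success and (20) give
$$|y(i+L)|\ge ct^{-\alpha}h_L\exp(L^{\alpha/4}).$$
For large $t$, this contradicts the bound on $y$. Hence, outside an event $\mathcal E_t$ of probability at most $t(1-c)^L$, condition (21) fails at every bad time.

Each time belongs to at most $L^2$ of the windows in (21). By (19), outside $\mathcal E_t$, any $J$ consecutive times contain at most
$$C\epsilon^{-1}L^2(J+L^2)^{1-\alpha}\le CL^5J^{1-\alpha} \tag{22}$$
bad times.

*Step 3. A lower bound for future gains.* Put $k=t-n$ and now define
$$\phi=b(0)+\gamma\sum_{j=1}^kh_{k+T-j}z(j)^2 .$$
This is the value that the gains would take at time $k+T$ if their input stopped after time $k$. It is $\mathcal F_k$-measurable and belongs to $K$. Moreover,
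$$b(i)\ge\phi,\qquad k\le i\le k+T. \tag{23}$$

Lemma 2.2 gives $\phi=\sum_j\pi_T(j)b(k-j)$. By convexity, (22) and the second part of that lemma, outside $\mathcal E_t$,
$$\Lambda(\phi)\le2\epsilon+CL^5h_T^\alpha+C(T/k)^\alpha\le C_2\epsilon. \tag{24}$$
The last step uses $L^5h_T^\alpha=O(t^{-\theta/4})$ and $\epsilon\asymp t^{-\alpha\theta/80}$.

*Step 4. The error is small.* Let $f_i=\sum_{j\ge0}p_{i+j}z(k-j)$, which is $\mathcal F_k$-measurable. Since $n\le T$, positivity and (23) give
$$0\le y(t)\le f_n+\sum_{0<i<n}Y_{n-i}^{(k+i)}(\phi)\,W_{k+i}(\phi)f_i .$$

Work on the $\mathcal F_k$-measurable event $\{\Lambda(\phi)\le C_2\epsilon\}$. Each path above has at most $n$ matrix factors. Its contribution is therefore at most $e^{C_2}$ times the contribution obtained from the normalized matrices $e^{-\Lambda(\phi)}W_j(\phi)$. Lemma 2.6, followed by Lemma 2.2 and (19), yields
$$\begin{aligned}\big(\mathbb E[|y(t)|^r\mid\mathcal F_k]\big)^{1/r}&\le C\sum_{i=1}^nh_{n-i}|f_i|\le C\sum_j\pi_n(j)|z(k-j)|\\&\le Ch_n^{\alpha/2}+C(n/k)^\alpha\le Ct^{-2\nu}.\end{aligned}$$

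By Markov's inequality,
$$\mathbb P\big(|y(t)|>t^{-\nu}\big)\le Ct^{-2}+\mathbb P(\mathcal E_t).$$
The right side is summable in $t$. The Borel–Cantelli lemma and $|z(t)|\le C|y(t)|$ give the stated rate. Finally, (23) and (24) show that almost surely $\Lambda(b(t))\le C_2\epsilon$ for all large $t$, and $\epsilon\to0$. □

**Corollary 3.3.** Suppose that Assumption 3 holds with $0<s_0<1$, and that the support of the noise has nonempty interior among diagonal matrices. Fix $\alpha\in(0,1]$. For all sufficiently small $\sigma>0$, the solution of (9) satisfies
$$\mathbb P\big(z(k)\to0\big)=\begin{cases}1,&0<\alpha<1/2,\\0,&1/2\le\alpha<1,\\1,&\alpha=1.\end{cases}$$

*Proof.* The first case is Theorem 3.2. Solvability and (18) hold at every order, so Lemma 2.1 gives the third case. In the second case, the gains stay in a compact box of admissible values. Since $s_0\in\mathcal U_\alpha$ is an eigenvalue of $A_0-\operatorname{diag}b(0)$, Assumption 2 holds for small $\sigma$. Theorem 3.1 applies. □

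**Remark 2.** The restriction $\alpha<1/2$ enters Theorem 3.2 only through Lemma 2.6. Without noise, $Y_n=G_n$ and that lemma holds for every $\alpha\in(0,1)$. The failure in Corollary 3.3 is therefore caused by the noise. The exponent $\nu$ has not been optimized.

**Remark 3.** Lemma 2.7 of [16] deduces pointwise Mittag–Leffler convergence from an inequality of the form (18). Corollary 3.3 shows that this implication is false, because (18) holds on every sample path. The valid conclusion is the averaged estimate of Lemma 2.1. It shows that bursts above any fixed size occupy only $O(k^{1-\alpha})$ of the first $k$ times, so a short simulation can miss them.

## 4. EXAMPLES

The examples are analytic and do not rely on simulation.

### 4.1. The adaptive law on an arbitrary DST

Consider $N$ scalar agents with a common linear drift $a$, on a digraph containing a DST. Let $z_e$ be the state difference along the tree edge $e$. With a sampling factor $\varepsilon>0$, the error dynamics and the law [16, (22b)] are
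$$\nabla^\alpha z=\varepsilon\big(aI-\tilde Q-\bar Q(b)+\Omega_k\big)z,\qquad\nabla^\alpha b_e=\varepsilon\gamma z_e\Big(z_e-\sum_{f:\,f^-=e}z_f\Big).$$
The fixed matrix $\tilde Q$ represents the other edges. The tree contributes $(\bar Q(b)z)_e=b_ez_e-b_{e^-}z_{e^-}$, with the last term omitted at the root.

Let $1/2\le\alpha<1$ and $z(0)\ne0$. Suppose that the noise is independent and identically distributed, with mean zero and a compact support with nonempty interior. Suppose also that $aI-\tilde Q-\bar Q(b(0))$ has an eigenvalue $\lambda\ne0$ with $|\arg\lambda|<\alpha\pi/2$. Then, for every sufficiently small $\varepsilon$, the agents almost surely fail to synchronize.

To verify this, choose $\phi_e=C_0(4N)^{\operatorname{depth}(e)}$. The inequality $|z_ez_f|\le z_e^2/(4N)+Nz_f^2$ gives
$$z^\top\bar Q(\phi)z\ge\tfrac12\sum_e\phi_ez_e^2 .$$
For large $C_0$, the function $V=|z|^2+|b-\phi|^2/\gamma$ therefore satisfies $\nabla^\alpha V\le-\varepsilon|z|^2$. Every solution stays in a ball independent of $\varepsilon$.

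For small $\varepsilon$, each step is solvable by contraction, and all gains in this ball are admissible. Moreover, $I-\bar W(b(0))^{-1}$ has an eigenvalue $\varepsilon(\lambda+o(1))\in\mathcal U_\alpha$. Theorem 3.1 applies. At $\alpha=1$, the same Lyapunov inequality gives synchronization on every sample path.

### 4.2. Distributed optimization on a directed ring

For twice continuously differentiable costs, the consensus and resource allocation algorithms of [16] take the form (8) with $\Omega_k=0$. One subtracts an equilibrium and represents the auxiliary variable by its differences along the tree. Both gain laws are quadratic in these coordinates.

For a concrete case, take the consensus algorithm [16, (21)–(22)] on a directed ring with unit weights, $\gamma_1=1$ and costs $f_i(x)=(x-d_i)^2/2$. At the initial gains, each nonzero Laplacian eigenvalue $\ell$ produces the roots of
$$\lambda^2+(1+\ell)\lambda+\ell^2=0 .$$
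The consensus mode has eigenvalue $-1$. No root equals $1$, because $\operatorname{Re}\ell\ge0$. For $\ell=1-e^{\mathrm i\vartheta}$ and $\vartheta=2\pi/N$, one root is $\vartheta^2+O(\vartheta^3)$. It lies in $\mathcal U_\alpha$ when $N$ is large.

Now add any sufficiently weak noise as in Assumption 1 whose support has nonempty interior. Assumption 2 then holds, and the admissible gains form an open set. Let $1/2\le\alpha<1$ and let the initial error be nonzero. By Theorem 3.1, it is almost surely impossible for the error to vanish while the gains converge to a value at which the step is well posed. This range includes the orders $0.8$ and $0.9$ used in the simulations of [16].

## 5. CONCLUSIONS

This paper identifies a threshold at order one half for nabla fractional adaptation under multiplicative noise. Under the hypotheses of Theorem 3.1, every order in $[1/2,1)$ leads to recurring errors whenever the initial gains are unstable in the mean. On cooperative networks with nonnegative initial errors, every smaller order tolerates weak noise.

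The convergence theorem does not cover errors of mixed sign or general DST laws. The nonconvergence theorem does not cover adaptation signals that are linear in the error, or noise confined to some of the coordinates. These cases, the sharp convergence exponent and the largest tolerable noise level below order one half are left for future work.
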